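# A SHARP THRESHOLD FOR THE ORACLE PROPERTY OF SCAD-PENALIZED POISSON REGRESSION WITH GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how strong the signal in a Poisson regression can be before the smoothly clipped absolute deviation (SCAD) penalty loses its oracle property. There are $n$ observations and $p$ Gaussian covariates with a well-conditioned covariance matrix. Of these, $q\to\infty$ are relevant, with $p\ge qn^\epsilon$ and $q\log p\le n^{1-\epsilon}$. The linear predictor has standard deviation $\tau\in[\epsilon,n]$, and the threshold is $t=[2\log\{n/(q\log p)\}]^{1/2}$. First, if $\tau\ge(1+\epsilon)t$, then asymptotically the oracle maximum likelihood estimator (MLE) is not a local maximizer for any tuning parameter. If, in addition, the covariances of the relevant covariates with the linear predictor are spread out in magnitude, every stationary point makes a number of selection errors of order at least $q$. Both statements also hold for the LASSO. Second, if $\tau\le(1-\epsilon)t$ and all nonzero coefficients are of order at least $\tau/\sqrt q$, then for a suitable tuning parameter the oracle MLE is asymptotically the unique global maximizer over $\mathbb R^p$. With coefficients of constant size, the oracle property therefore needs a sample size exponential in $q$. When $\log\log p=o(\log n)$, we also find the threshold for the penalty multiplied by any factor $\kappa\ge1$.

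*Key words and phrases:* High dimension, lower bound, oracle property, phase transition, Poisson regression, SCAD, variable selection.

## 1. Introduction

The SCAD penalty of Fan and Li (2001) was designed to select variables without the bias of the LASSO (Tibshirani (1996)). Its benchmark is the oracle MLE, which is computed with knowledge of the relevant variables. Fan and Peng (2004) extended its theory to a growing number of parameters, and Kim, Choi, and Oh (2008) treated least squares with more variables than observations. For general likelihoods, Kwon and Kim (2012) proved that the oracle MLE is asymptotically a local maximizer of the penalized log-likelihood. They also showed that it is the global maximizer on a region where the log-likelihood is strongly concave. Their theory allows $n^{c}$ relevant variables for $c<1/5$, and Poisson regression is one of its main applications.

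Their conditions keep the Fisher information bounded. In the Gaussian design of their simulations, this means that the variance $\tau^2$ of the Poisson linear predictor is bounded. Those simulations also contain an anomaly: the oracle MLE is often not a local maximizer in Poisson regression, in settings where it usually is one in logistic regression. Kwon and Kim attributed this in part to the variance of the residuals. This raises two questions. How far can $\tau$ grow before their conclusions fail? When they fail, does some other local maximizer still select the right variables?

Later theory has mostly avoided large Poisson means. Fan and Lv (2011) allowed exponentially many covariates, under a moment condition that they verified for Poisson responses with bounded means. For $p>n$, their global optimality result is restricted to sparse subspaces. The results of Loh and Wainwright (2015, 2017) for generalized linear models require a bounded variance function, and the global results of Kim and Kwon (2012) and Zhang and Zhang (2012) concern least squares. Gomtsyan et al. (2023) gave sufficient conditions for sign consistency in a Poisson model.

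Related work might suggest that a strong signal is harmless. In linear regression with independent Gaussian covariates and large enough coefficients, the LASSO needs about $2q\log p$ observations (Wainwright (2009)). It behaves similarly when the noise variance is proportional to the absolute value of a linear mean (Jia, Rohe, and Yu (2013)). In Poisson regression with Gaussian design, the sample size needed for the unpenalized MLE to exist has an order that does not depend on the signal strength (Lerasle and Roche (2026)).

In this paper, we show that penalized Poisson likelihood behaves differently. We work with well-conditioned Gaussian designs and the growth conditions stated in the abstract. The transition occurs at
$$n=q\log p\,\exp\{(1+o(1))\tau^2/2\}.$$
With more observations, and no unusually small nonzero coefficient, the oracle MLE is the unique global maximizer of the suitably tuned SCAD criterion, even for $p\gg n$. With fewer, it is not a stationary point. If a spread condition on the true coefficients also holds, no stationary point is even approximately correct in its selection. This failure holds simultaneously for all tuning parameters, and it occurs with independent covariates. To our knowledge, it is the first lower bound for variable selection by penalized Poisson likelihood that is exponential in $\tau^2$.

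Section 2 describes the model and the penalties. Section 3 gives the lower bound, and Section 4 gives the matching positive result. Section 5 applies both to the simulation design of Kwon and Kim (2012). Section 6 discusses what remains open, and the proofs are in the Appendix.

## 2. SCAD-penalized Poisson Regression

Let $(x_i,y_i)$, $i\le n$, be independent, with
$$x_i\sim N_p(0,\Sigma),\qquad y_i\mid x_i\sim\text{Poisson}(\mu_i),\qquad \mu_i=\exp(x_i^T\theta^*).$$
All parameters may depend on $n$. The support of $\theta^*$ is $S=\{1,\dots,q\}$. The design matrix $X$ has rows $x_i^T$ and columns $X_j$. We write $\|v\|$ for the Euclidean norm and $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$, and we set
$$\tau=\|\theta^*\|_\Sigma,\qquad \gamma=\Sigma\theta^*.$$
Thus $\gamma_j$ is the covariance of the $j$th covariate with the linear predictor.

Up to a constant, the log-likelihood is $L(\theta)=\sum_i\{y_ix_i^T\theta-\exp(x_i^T\theta)\}$. The oracle MLE $\hat\theta^o$ maximizes $L$ over vectors supported on $S$. We study
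$$Q(\theta)=L(\theta)-n\kappa\sum_{j=1}^pJ_\lambda(|\theta_j|),\qquad\lambda>0,\ \kappa\ge1.\tag{2.1}$$
The usual criterion has $\kappa=1$. The factor $\kappa$ lets us measure how much the penalty must be changed when the usual criterion fails. Breheny and Huang (2011) proposed a related rescaling of concave penalties for generalized linear models.

We call a penalty *admissible* if it is continuously differentiable on $[0,\infty)$, vanishes at zero, and satisfies
$$(\lambda-s)_+\le J_\lambda'(s)\le\lambda\qquad(s\ge0).\tag{2.2}$$
The SCAD penalty, for which $J'_\lambda(s)=\min\{\lambda,(a\lambda-s)_+/(a-1)\}$ with a fixed $a>2$, is admissible. So are the LASSO and the minimax concave penalty $J_\lambda'(s)=(\lambda-s/a)_+$ with $a\ge1$ (Zhang (2010)).

Let $r(\theta)$ be the vector of residuals $y_i-\exp(x_i^T\theta)$. A *stationary point* of (2.1) is a solution of
$$X_j^Tr(\theta)=n\kappa J'_\lambda(|\theta_j|)\,\text{sign}(\theta_j)\ \text{ if }\theta_j\ne0,\qquad |X_j^Tr(\theta)|\le n\kappa\lambda\ \text{ if }\theta_j=0.\tag{2.3}$$
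Every local maximizer is stationary. Let $\text{TP}(\theta)$ and $\text{FP}(\theta)$ count the nonzero coordinates of $\theta$ inside and outside $S$, and let $\text{FN}(\theta)=q-\text{TP}(\theta)$. Finally, define
$$t=\Big(2\log\frac n{q\log p}\Big)^{1/2},\qquad\tau_\kappa=t+\frac{2\log\kappa}t.$$
For the usual criterion, $\tau_\kappa=t$.

## 3. Failure of Local Maximizers above the Threshold

In the following conditions, $\epsilon\in(0,1/2)$ is fixed and may be arbitrarily small.

Condition **C1.** The eigenvalues of $\Sigma$ lie in $[\epsilon,1/\epsilon]$.

Condition **C2.** $q\to\infty$, $\ p\ge qn^\epsilon$, $\ q\log p\le n^{1-\epsilon}$, and $\epsilon\le\tau\le n$.

Condition **C3.** There are sets $S_1,S_2\subset S$, each with at least $\epsilon q$ elements, such that
$$\min_{j\in S_1}|\gamma_j|\ge(1+\epsilon)\max_{j\in S_2}|\gamma_j|.$$

**Remark 1.** Condition **C2** allows $p<n$ as well as exponentially large $p$. When $\Sigma=I$, **C3** says that the nonzero coefficients are not nearly all of one magnitude. It is used only in Corollary 1.

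**Remark 2.** The Fisher information of one observation is $e^{\tau^2/2}(\Sigma+\gamma\gamma^T)$. Under **C1**, Condition A3 of Kwon and Kim (2012) therefore forces $\tau=O(1)$. The results below do not contradict their theorems. They show how far that restriction can be relaxed.

**Theorem 1.** *Suppose that **C1** and **C2** hold and that $\tau\ge(1+\epsilon)\tau_\kappa$. There is a constant $C$, depending only on $\epsilon$, with the following property. For each fixed $\delta\in(0,1)$, with probability tending to one, the statements below hold simultaneously for all $\lambda>0$ and all admissible penalties.*

*(i) The oracle MLE is not a stationary point of (2.1).*

*(ii) Every stationary point $\theta$ with $\text{FP}(\theta)\le\delta q$ satisfies*
$$\min_{h\ge0}\sum_{j\in S:\,\theta_j\ne0}(1-h|\gamma_j|)^2\le C\delta q.$$

*(iii) If also $q\ge\log n$ and $\log p/\log n\to\infty$, every stationary point with $\text{FP}(\theta)\le\delta q/\log n$ satisfies $\text{TP}(\theta)\le C\delta q$.*

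By (ii), a stationary point with few false positives can select many relevant variables only if most of those selected have almost the same $|\gamma_j|$.

**Corollary 1.** *Suppose that **C1**–**C3** hold and that $\tau\ge(1+\epsilon)\tau_\kappa$. There is $c>0$, depending only on $\epsilon$, such that with probability tending to one,*
$$\text{FP}(\theta)+\text{FN}(\theta)\ge cq$$
*for every stationary point $\theta$, every $\lambda>0$, and every admissible penalty.*

No data-driven choice of $\lambda$ or of a starting value avoids this failure.

The mechanism is as follows. Most of the sum of the Poisson means comes from roughly $ne^{-\tau^2/2}$ observations, or from the few largest means when that number is below one. This phenomenon is familiar from the random energy model (Derrida (1981); Ben Arous, Bogachev, and Molchanov (2005)). Above the threshold, these observations number far fewer than $q\log p$, which has two effects.

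First, the noise forces $\lambda$ to be much larger than a typical coefficient. The penalty then acts like the LASSO, so most selected variables must have almost equal absolute scores. Second, the scores of the relevant variables are proportional to the $\gamma_j$, up to errors that are on average small compared with the largest irrelevant score. Under **C3** these two facts are incompatible with correct selection. The main work is to prove the second fact for all sparse stationary points, including those far from $\theta^*$, where a Taylor expansion is not available.

## 4. Global Optimality of Oracle MLE below the Threshold

For the converse we need a lower bound on the nonzero coefficients. Under **C1**, their root mean square is of order $\tau/\sqrt q$.

Condition **C4.** $\min_{j\in S}|\theta_j^*|\ge\epsilon\tau/\sqrt q$.

**Theorem 2.** *Let $J_\lambda$ be the SCAD penalty. Suppose that **C1**, **C2** and **C4** hold and that $\tau\le(1-\epsilon)\tau_\kappa$. Suppose also that either $\kappa=1$ or $\log\log p=o(\log n)$. Then there is a deterministic sequence $\lambda=\lambda_n$ such that*
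$$\text{pr}\big(\hat\theta^o\text{ exists and is the unique global maximizer of }Q\text{ on }\mathbb R^p\big)\to1.$$
*When $\kappa=1$, one can take $\lambda=\tau/(\sqrt q\log n)$.*

For this model, Theorem 2 extends both conclusions of Kwon and Kim (2012). The Fisher information may diverge, $q$ may be any power of $n$ below the first, and global optimality needs neither $p\le n$ nor a restricted parameter set. By Theorem 1(i), the factor $1-\epsilon$ cannot be replaced by $1+\epsilon$, even for local optimality. The local and global oracle properties thus have the same threshold to first order.

The two theorems also measure the cost of repairing the penalty. Suppose that **C1**, **C2** and **C4** hold, that $\log\log p=o(\log n)$, and that $\tau/t\to\infty$. Then the critical factor for the oracle property is
$$\kappa=\exp\{(1+o(1))\tau t/2\}.\tag{4.1}$$
The data therefore still determine $S$ above the threshold $t$. However, no factor that is polynomial in $n$ restores the oracle property.

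## 5. An Example

### 5.1. A growing number of relevant variables

The simulations of Kwon and Kim (2012) use $\Sigma_{jk}=\sigma^2\varrho^{|j-k|}$ and five nonzero coefficients that decrease geometrically from $1.2$ to $0.6$. Fix $\sigma>0$ and $\varrho\in[0,1)$, and let the number of coefficients grow:
$$\theta_j^*=1.2\cdot2^{-(j-1)/(q-1)},\qquad j\le q.$$
Take $p=\lceil n^d\rceil$ with $d>0$, and let $q\to\infty$ with $q\le n^{d'}$ for some $d'<\min(1,d)$. Summing the geometric series gives
$$\gamma_j\sim\sigma^2\frac{1+\varrho}{1-\varrho}\theta_j^*\quad\text{uniformly for }\sqrt q\le j\le q-\sqrt q,$$
and
$$\tau^2\sim c_*q,\qquad c_*=\frac{1.08\,\sigma^2(1+\varrho)}{(1-\varrho)\log4}.$$
Conditions **C1**–**C4** hold for small $\epsilon$. For $\kappa=1$, the critical number of relevant variables is
$$q^*=(2/c_*)\log n.$$
If $\limsup q/q^*<1$, the oracle MLE is asymptotically the global maximizer for suitable $\lambda$. If $\liminf q/q^*>1$, Corollary 1 applies. Thus the sparsity that can be handled is logarithmic in $n$.

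In the second case more is true. The numbers $\log\theta_j^*$ are equally spaced. So for fixed $u\le1/2$ and any $h$, at most $Cuq+o(q)$ indices $j\in S$ satisfy $|1-h|\gamma_j||\le u$. Take $u=\delta^{1/3}$ in Theorem 1(ii). For each small fixed $\delta$, with probability tending to one, all stationary points satisfy
$$\text{FP}(\theta)\le\delta q\quad\Longrightarrow\quad\text{TP}(\theta)\le C\delta^{1/3}q.$$
A stationary point with $o(q)$ false positives therefore finds only a vanishing fraction of the relevant variables. Su, Bogdan, and Candès (2017) found a trade-off between true and false discoveries for the linear LASSO when $q$ is proportional to $n$. Here a trade-off appears when $q$ is of order $\log n$.

### 5.2. Comparison with published frequencies

The following calculation is heuristic and is not used in any proof. The largest irrelevant score at the oracle MLE is roughly $\sigma(2ne^{\tau^2/2}\log p)^{1/2}$. It must be at most $n\lambda$, while $a\lambda$ should not exceed the smallest coefficient, $0.6$. This suggests the critical sample size
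$$n_0=2a^2\sigma^2e^{\tau^2/2}\log p/0.6^2.$$
Table 1 compares $n_0$, computed with the customary $a=3.7$, with the frequencies reported by Kwon and Kim (2012, Table 1). Although $q=5$ is far from our asymptotic regime, the reported frequencies rise around $n_0$.

Table 1. Reported number of runs, out of 100, in which the oracle MLE was a local maximizer (Poisson regression, $q=5$, $p=1000$).

| $\sigma^2$ | $\varrho$ | $\tau^2$ | $n_0$ | $n=200$ | $n=400$ | $n=800$ |
|---|---|---|---|---|---|---|
| 1/4 | 0 | 1.01 | 218 | 58 | 98 | 100 |
| 1/3 | 0 | 1.35 | 344 | 18 | 89 | 100 |
| 1/4 | 0.5 | 2.18 | 391 | 9 | 74 | 100 |
| 1/2 | 0 | 2.02 | 723 | 1 | 15 | 90 |
| 1/3 | 0.5 | 2.91 | 750 | 2 | 11 | 81 |
| 1/2 | 0.5 | 4.36 | 2328 | 0 | 0 | 1 |

## 6. Concluding Remarks

We have treated Gaussian covariates without an intercept, and we have not analyzed the window $\tau=(1+o(1))\tau_\kappa$. Theorem 2 concerns SCAD and does not assert that the LASSO succeeds up to the threshold. Its tuning parameter depends on $\tau$ and $q$, and it does not provide an algorithm for finding the global maximizer.

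When the $|\gamma_j|$, $j\in S$, are all equal and $p$ is polynomial in $n$, Theorem 1 excludes the oracle MLE. It leaves open whether another stationary point has the correct support in that case.

The lower bound concerns stationary points of (2.1). It does not cover estimators that are thresholded afterwards, or criteria that reweight the observations, such as that of Jia, Xie, and Xu (2019). It gives a reason to consider such methods when the counts range over many orders of magnitude.

## Appendix

Constants $c,C>0$ depend only on $\epsilon$, and also on $a$ in the proof of Theorem 2. They do not depend on $\delta$. Inequalities are asserted for sufficiently large $n$, and "w.h.p." means with probability tending to one. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. We use $\bar\Phi(s)\ge e^{-s^2}$ for $s\ge2$.

Let $z_i=x_i^T\theta^*/\tau$ and $\zeta_i=y_i-\mu_i$. Every $v\in\mathbb R^p$ can be written as
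$$v=b\theta^*/\tau+Dw,\qquad b=\gamma^Tv/\tau,\quad D\ge0,\quad\gamma^Tw=0,\quad\|w\|_\Sigma=1.\tag{A.1}$$
Then $\|v\|_\Sigma^2=b^2+D^2$ and $Xv=bz+DXw$. Each such $Xw$ is $N(0,I_n)$, and the family of these vectors is independent of $(z,y)$.

Condition **C2** gives $2\epsilon\log n\le t^2\le2\log n$ and $\log p\ge\epsilon\log n$. It also gives $p/q\ge\max(n^\epsilon,p/n)\ge p^{\epsilon/2}$. By the Gaussian tail bound and Bernstein's inequality for Poisson variables, w.h.p.,
$$|z_i|\le2\sqrt{\log n},\qquad|\zeta_i|\le\mu_i/4+C\log n\qquad(i\le n).\tag{A.2}$$

### A.1. The lower bound

Throughout this subsection, the assumptions of Theorem 1 hold. Put $\delta'=\delta$ for parts (i) and (ii), and $\delta'=\delta/\log n$ for part (iii). Let
$$k=\lfloor\delta'q\rfloor,\qquad K=\delta'q\log p.$$
In each case $q+k\log p\le2K$ and $K/\log n\to\infty$. Let $\mathcal W$ be the set of $w$ with $\gamma^Tw=0$, $\|w\|_\Sigma=1$ and $\text{FP}(w)\le k$.

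The first lemma transfers properties of one Gaussian vector to all directions in $\mathcal W$. Its increment argument is due to Schechtman (2006).

**Lemma A.1.** *There is an absolute constant $C_0$ such that the following holds. If $\mathcal A\subset\mathbb R^n$ has standard Gaussian measure at least $1/2$, then with probability at least $1-3e^{-K}$, every $w\in\mathcal W$ satisfies $Xw=g+\xi$ for some $g\in\mathcal A$ and $\|\xi\|^2\le C_0K$.*

**Proof of Lemma A.1.** The function $F=\text{dist}(\cdot,\mathcal A)$ is 1-Lipschitz and has Gaussian median zero. For $w,w'\in\mathcal W$, the vectors $U=X(w+w')/2$ and $U'=X(w-w')/2$ are independent. Given $U$, the difference $F(U+U')-F(U-U')$ is an odd, 2-Lipschitz function of $U'$. Gaussian concentration yields
$$\text{pr}\{|F(Xw)-F(Xw')|>s\|w-w'\|_\Sigma\}\le2e^{-s^2/2}.$$
On the unit sphere of a $d$-dimensional space, a process with these increments has oscillation at most an absolute constant times $\sqrt d+s$, with probability at least $1-2e^{-s^2}$. This is Dudley's inequality (Vershynin (2018, Theorem 8.1.6)). At a fixed point of the sphere, $F(Xw)\le\sqrt2s$ with probability at least $1-e^{-s^2}$.

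The set $\mathcal W$ is a union of at most $p^k\le e^{2K}$ such spheres, with $d\le q+k\le 2K$. Taking $s^2=3K$ completes the proof.

**A high-probability event.** Let $M=1000C_0K$, and define $t_0>0$ by $n\phi(t_0)/t_0=M$. Then $t_0^2=t^2+O(\log t)$, $M/t_0^2\to\infty$ and $M=o(n)$. Put
$$\alpha=\tau/t_0\ge1+\epsilon/2,\qquad\nu=e^{\tau t_0},\qquad l_i=t_0(t_0-z_i),$$
so that $\mu_i=\nu e^{-\alpha l_i}$. Since $n\le3t_0M\nu^{1/2}$ and $\nu\ge e^{t_0^2}$,
$$n\log n\le n\nu^{1/4}\le M\nu/t_0.\tag{A.3}$$

The density of $l_i$, multiplied by $n$, is $M\exp\{l-l^2/(2t_0^2)\}$. So the binomial count $H(l)=\#\{i:l_i\le l\}$ has mean at most $Me^l$. Its mean is $(1-o(1))Me^l$ uniformly for $-2\log t_0-1\le l\le0$.

Apply Chebyshev's inequality, with deviation $Me^l/10$, at all multiples of $1/10$ above $-2\log t_0-1$. The failure probabilities sum to $O(t_0^2/M)$. By monotonicity, w.h.p.,
$$H(l)\le2Me^l\ \ (l\ge-2\log t_0),\qquad H(l)\ge Me^l/2\ \ (-2\log t_0\le l\le0).\tag{A.4}$$
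Summing over unit intervals gives
$$\sum_{i:\,l_i>l}e^{-\alpha'(l_i-l)}\le CMe^l\qquad(l\ge-2\log t_0,\ \alpha'\ge1+\epsilon/4).\tag{A.5}$$

Let $T=\{i:l_i\le0\}$ and $\bar\zeta_i=\zeta_iI(i\notin T)$. By (A.5), $\sum_{i\notin T}\mu_i\le CM\nu$. Given $z$, the variance of $\zeta_i^2$ is $\mu_i+2\mu_i^2$. Hence Chebyshev's inequality shows that, w.h.p.,
$$\|\bar\zeta\|^2\le CM\nu,\qquad|z^T\bar\zeta|\le t_0M\sqrt\nu.\tag{A.6}$$

Set $\omega_i=2\{1+(l_i)_+\}^{1/2}$. By (A.2), $\omega_i\le Ct_0$. Let $\mathcal A=\mathcal A(z,y)$ consist of the $g\in\mathbb R^n$ with the following properties.

* (G1) $\sum_i(|g_i|-\omega_i)_+^2\le CM$ and $|g^T\bar\zeta|\le M\sqrt\nu$.
* (G2) For each choice of sign, at least $0.003M$ indices $i\in T$ have $\pm g_i\ge2$ and $\mp\zeta_i\ge\sqrt{\mu_i}$.
* (G3) For each integer $2\le m\le t_0/2$, at least $M$ indices have $g_i\ge m$ and $0<l_i\le4m^2$.
* (G4) For each choice of sign, at least $M$ indices have $g_i\ge2$ and $\pm z_i\ge1$.

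Let $g$ be standard Gaussian and independent of the data. The conditional mean of $(|g_i|-\omega_i)_+^2$ is at most $e^{-\omega_i^2/2}\le e^{-2(l_i)_+}$. By (A.4)–(A.6) and Markov's inequality, (G1) has conditional probability at least $0.9$ for a suitable $C$.

Under the joint law, the counts in (G2)–(G4) are binomial. By the normal approximation to the Poisson law, those in (G2) have mean $(1+o(1))\bar\Phi(1)\bar\Phi(2)M>0.0036M$. The count in (G3) has mean at least
$$M\bar\Phi(m)\int_0^{4m^2}e^{l/2}\,dl\ge Me^{m^2}.$$
Those in (G4) have mean greater than $0.0036n$. Chebyshev's inequality, summed over $m$, shows that (G2)–(G4) hold w.h.p. Therefore $\mathcal A$ has Gaussian measure at least $1/2$ w.h.p.

Now apply Lemma A.1 conditionally on $(z,y)$. W.h.p., every $w\in\mathcal W$ satisfies
$$Xw=g+\xi,\quad g\in\mathcal A,\quad\|\xi\|^2\le M/1000,\qquad\sum_i(|x_i^Tw|-\omega_i)_+^2\le CM.\tag{A.7}$$
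In particular, at most $M/1000$ indices have $|\xi_i|>1$. The next lemma is deterministic on the event where (A.2)–(A.7) hold.

**Lemma A.2.** *On this event, let $\theta$ satisfy $\text{FP}(\theta)\le k$ and $\theta^TX^Tr\ge0$, where $r=r(\theta)$. Put $R=\|r\|$. Then*
$$c\sqrt{M\nu}\le R\le e^{C\tau t_0},\qquad\|\theta\|\le C\tau t_0,\tag{A.8}$$
$$\sup_{v\in\mathcal W}|v^TX^Tr|\le C\sqrt MR,\qquad|z^Tr|\le Ct_0\sqrt MR.\tag{A.9}$$

**Proof of Lemma A.2.** Decompose $\theta-\theta^*$ as in (A.1), with $w\in\mathcal W$. Put
$$f=Xw,\qquad u=bz+Df,\qquad\hat\mu_i=\mu_ie^{u_i},\qquad B=|b|t_0+D.$$

*Step 1: a lower bound on $R$.* Suppose that $b\ge0$. By (G2) and (A.7), at least $0.002M$ indices in $T$ have $f_i\ge1$ and $\zeta_i\le-\sqrt{\mu_i}$. For these, $u_i\ge B$ and $-r_i\ge\sqrt\nu+\nu(e^B-1)$. If $b<0$, the opposite signs give as many indices with $r_i\ge\sqrt\nu+\nu(1-e^{-B})$. In both cases,
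$$R\ge\sqrt M\{\sqrt\nu+\nu\min(B,1)\}/40.\tag{A.10}$$

*Step 2: the negative residuals.* Write $r=r^+-r^-$ and $\eta_i=x_i^T\theta$. If $r_i>0$, then $\eta_i<\log y_i\le C\tau t_0$. The hypothesis on $\theta$ therefore gives
$$\sum_i\eta_ir_i^-\le\sum_i\eta_ir_i^+\le C\tau t_0\|r^+\|_1.$$
Since $r_i^-\le e^{\eta_i}$, each term on the left is at least $-1$. Also $r_i^-\le\nu^{1/4}$ unless $\eta_i>\tau t_0/4$. Splitting the indices at that level and using (A.3), we obtain
$$\|r\|_1\le C\|r^+\|_1+2M\nu/t_0.\tag{A.11}$$
As $r_i^+\le y_i$, it follows that $R\le e^{C\tau t_0}$. Then $\hat\mu_i\le y_i+R$ gives $u_i\le C\tau t_0$ for all $i$. By (G4) and (A.7), some $u_i$ is at least $|b|+D$. This proves (A.8).

*Step 3: a reduction.* To prove (A.9), it suffices to show that
$$\sum_i\omega_i|r_i-\tilde\zeta_i|\le C\sqrt MR\tag{A.12}$$
for one of the choices $\tilde\zeta=\bar\zeta$ and $\tilde\zeta=0$. Indeed, (A.6) and (A.10) give $\|\bar\zeta\|\le CR$. For $v\in\mathcal W$, (G1) and (A.7) give $|v^TX^T\bar\zeta|\le CM\sqrt\nu\le C\sqrt MR$, and
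$$|v^TX^T(r-\tilde\zeta)|\le\sum_i\omega_i|r_i-\tilde\zeta_i|+C\sqrt M\|r-\tilde\zeta\|.$$
The bound on $z^Tr$ follows from (A.6), (A.12) and $|z_i|\le Ct_0$.

Let $\mathcal B=T\cup\{i:|f_i|>2\omega_i\}$. By (A.4) and (A.7), $\sum_{i\in\mathcal B}\omega_i^2\le CM$. So the Cauchy–Schwarz inequality bounds the contribution of $\mathcal B$ to (A.12). Outside $\mathcal B$, we have $l_i>0$ and $|f_i|\le2\omega_i$.

*Step 4: the case $B\le1$.* Take $\tilde\zeta=\bar\zeta$. For $i\notin\mathcal B$ we have $|u_i|\le CB\omega_i$, and hence
$$\omega_i|r_i-\zeta_i|=\omega_i\mu_i|e^{u_i}-1|\le CB\nu\,\omega_i^2e^{C\omega_i-\alpha l_i}\le CB\nu\, e^{-(1+\epsilon/4)l_i}.$$
By (A.5), the sum is at most $CBM\nu$. By (A.10), this is at most $C\sqrt MR$.

*Step 5: the case $B>1$.* Take $\tilde\zeta=0$. By (A.10), there is $\rho_0\ge1$ with
$$R=\sqrt M\,\nu\rho_0^{2\alpha-1}/40.$$
Let $\rho=\min(\rho_0,t_0)$ and $T_\rho=\{i:l_i\le-2\log\rho\}$. Use the Cauchy–Schwarz inequality on $T_\rho$, and $r_i^+\le y_i$ elsewhere. By (A.2), (A.4) and (A.5),
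$$\|r^+\|_1\le\sqrt{2M}R/\rho+CM\nu\rho^{2\alpha-2}+Cn\log n.$$
Together with (A.3) and (A.11), this yields
$$\|r\|_1\le C\sqrt MR/\rho.\tag{A.13}$$
Let $c_1\in(0,1)$ be a constant fixed below. If $\rho\ge c_1t_0$, then (A.12) follows from (A.13) and $\omega_i\le Ct_0$. So assume that $\rho<c_1t_0$, in which case $\rho=\rho_0$.

We first bound $b$. The set $T_\rho$ has at least $M/(2\rho^2)$ elements, and $\mu_i\ge\nu\rho^{2\alpha}$ on it. At most $16R^2/(\nu\rho^{2\alpha})^2=M/(100\rho^2)$ of them have $|r_i|>\mu_i/4$. By (A.7), one of the others has $|f_i|\le C\rho$. For that index, (A.2) gives $1/4\le\hat\mu_i/\mu_i\le9/4$, so $|u_i|\le2$. As $z_i\ge t_0$, we get $|b|t_0\le2+C\rho D$. Consequently,
$$|bz_i|\le C_1(1+\rho D)\qquad\text{for all }i,\tag{A.14}$$
where $C_1\ge1$ does not depend on $c_1$. Fix $c_1=1/(2C_1+6)$.

Next we bound $D$. The integer $m=\lceil(C_1+2)\rho\rceil$ lies in $[2,t_0/2]$. At most $M/4$ indices have $|r_i|>2R/\sqrt M$. Hence (G3) and (A.7) provide an index with
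$$0<l_i\le4m^2,\qquad f_i\ge m-1,\qquad|r_i|\le2R/\sqrt M.$$
For this index, (A.14) gives $u_i\ge\rho D-C_1$. Therefore
$$\nu\exp(-4\alpha m^2+\rho D-C_1)\le\hat\mu_i\le y_i+|r_i|\le3\nu\rho^{2\alpha},$$
which implies $D\le C\alpha\rho$.

It follows that $u_i\le C_2\alpha\rho(\rho+\omega_i)$ for all $i\notin\mathcal B$. Suppose also that $\omega_i>C_3\rho$, where $C_3\ge3$. Then $l_i\ge\omega_i^2/8$, so $u_i\le16C_2\alpha l_i/C_3$. For a sufficiently large constant $C_3$, this gives $\hat\mu_i\le\nu e^{-(1+\epsilon/3)l_i}$ and
$$|r_i|\le y_i+\hat\mu_i\le3\nu e^{-(1+\epsilon/3)l_i}+C\log n.$$
By (A.3) and (A.5), these indices contribute at most $CM\nu\le C\sqrt MR$ to (A.12). The indices with $\omega_i\le C_3\rho$ contribute at most $C_3\rho\|r\|_1$, which is at most $C\sqrt MR$ by (A.13). This completes the proof.

The next lemma adapts the usual argument for the inradius of a Gaussian polytope (Gluskin (1989)). Counting rounded residual vectors allows it to cover $p<n$.

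**Lemma A.3.** *W.h.p., every $\theta$ with $\text{FP}(\theta)\le k$ and $1\le\|r(\theta)\|\le\exp(n^2)$ satisfies*
$$\|X^Tr(\theta)\|_\infty\ge c\sqrt{\log p}\,\|r(\theta)\|.$$

**Proof of Lemma A.3.** Fix $A\supset S$ with $|A|=q+k\le2q$, and fix $R_0=2^j$ with $0\le j\le2n^2$. Condition on $(X_A,y)$. For $\theta$ supported on $A$ with $R_0\le\|r(\theta)\|<2R_0$, round each entry of $r(\theta)/R_0$ down to a multiple of $n^{-3}$. The resulting vector $\tilde r$ has norm at least $1/2$.

Each residual is monotone in $x_i^T\theta$. So $\tilde r$ is determined by the position of $\theta$ relative to at most $5n^4$ hyperplanes in $\mathbb R^A$, and it takes at most $\exp(Cq\log n)$ values.

For each value, $X_{A^c}^T\tilde r$ is conditionally Gaussian with covariance at least $(\epsilon/4)I$. It is distributed as an $N(0,\epsilon I/4)$ vector plus an independent vector. With $s^2=(\epsilon/4)\log p$, the conditional probability that $\|X_{A^c}^T\tilde r\|_\infty\le s\sqrt\epsilon/2$ is therefore at most
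$$\{1-2\bar\Phi(s)\}^{p-2q}\le\exp(-p^{1-\epsilon/4})\le\exp(-qp^{\epsilon/4}).$$
There are at most $\exp(Cq\log p)$ choices of $A$, $R_0$ and $\tilde r$, so a union bound applies. Finally, $\max_{i,j}|x_{ij}|\le n$ w.h.p., and then rounding changes each entry of $X^Tr(\theta)/R_0$ by at most $1/n$. This completes the proof.

**Proof of Theorem 1.** We work on the events of Lemmas A.2 and A.3, which do not involve $\lambda$ or the penalty. Let $\theta$ be stationary with $\text{FP}(\theta)\le k$. By (2.3), $\theta^TX^Tr\ge0$, so Lemma A.2 applies. Since $\tau\le n$, (A.8) shows that Lemma A.3 applies as well. Thus
$$\Lambda:=n\kappa\lambda\ge\|X^Tr\|_\infty\ge cR\sqrt{\log p}.\tag{A.15}$$
Using (A.8) and $q\log p\ge cM$, we get $\lambda\sqrt q\ge cM\sqrt\nu/(n\kappa)$. Hence
$$\log(\lambda\sqrt q)\ge t(\tau-\tau_\kappa)/2-o(\tau t)\ge\epsilon\tau t/4.$$
Put $\pi_j=|X_j^Tr|/\Lambda$. By (2.2), (2.3) and (A.8),
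$$\sum_{j:\,\theta_j\ne0}(1-\pi_j)^2\le\frac{\|\theta\|^2}{\lambda^2}\le Cq(\tau t)^2e^{-\epsilon\tau t/2}=o(q).\tag{A.16}$$

Apply (A.1) and (A.9) to the Euclidean unit vectors supported on $S$. This gives
$$\|X_S^Tr-(z^Tr/\tau)\gamma_S\|\le C\sqrt MR.\tag{A.17}$$
With $h=|z^Tr|/(\tau\Lambda)$, (A.15) then yields
$$\sum_{j\in S}(\pi_j-h|\gamma_j|)^2\le CM/\log p\le C\delta'q.$$
Combining this with (A.16) proves (ii).

Since $\|\gamma_S\|\le C\tau$, (A.9) and (A.17) also give $\sum_{j\in S}\pi_j^2\le Ct_0^2\delta'q$. When $\delta'=\delta/\log n$, this is at most $C\delta q$, and (A.16) proves (iii).

For (i), suppose that $\hat\theta^o$ exists and is stationary. Then $\pi_j=0$ for $j\in S$, so (A.16) forces $\hat\theta_j^o=0$ for some $j\in S$. In that case $\hat\theta^o$ is also the MLE of the model $S\setminus\{j\}$. The residual vector of that model is a function of $(y,X_{S\setminus\{j\}})$. It is nonzero by (A.8), and it is orthogonal to $X_j$. This has probability zero, because $X_j$ has a density given $(y,X_{S\setminus\{j\}})$. This completes the proof.

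**Proof of Corollary 1.** Let $h\ge0$. By **C3**, either $h|\gamma_j|\ge1+\epsilon/3$ throughout $S_1$, or $h|\gamma_j|\le1-\epsilon/3$ throughout $S_2$. If $\text{FP}(\theta)+\text{FN}(\theta)\le\delta q$, Theorem 1(ii) gives $(\epsilon-\delta)\epsilon^2/9\le C\delta$. This is false for a sufficiently small $\delta$ depending only on $\epsilon$.

### A.2. The upper bound

Throughout this subsection, the assumptions of Theorem 2 hold, and the notation specific to Section A.1 is no longer in force. Put
$$s=\min(\tau,t),\qquad V=n\exp(\tau s-s^2/2),\qquad\Gamma=t\max(\tau,t).$$
Then $q/V\le e^{-\Gamma/2}$ and $\Gamma\ge2\epsilon\log n$. We write $U\lesssim U'$ if, for every fixed $\eta>0$, $U\le U'e^{\eta\Gamma}$ w.h.p. This relation absorbs factors that are $O_p(1)$, powers of $\log n$, or powers of $e^\tau$.

Let $s_1=\max(1,s-1)$, $\mathcal I=\{i:z_i\ge s_1\}$, $m=|\mathcal I|$, and $W=me^{\tau s_1}$. W.h.p., $m\ge n\bar\Phi(s_1)/2$, and the Gaussian tail estimate then gives
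$$m\ge e^{t/2}q\log p,\qquad W\ge cVe^{-\tau}\ge cn(1+\tau^2).\tag{A.18}$$
Let $\psi(u)=e^u-1-u$. We use the elementary bounds
$$\psi(u)\ge\min(u^2,|u|)/3,\qquad\sup_u\{xu-\psi(u)\}\le x^2\quad(x\ge-1).\tag{A.19}$$
Finally, let $\mathcal C=\{v:\|v\|_1\le\sqrt q\,(\log n)^3\|v\|\}$.

**Lemma A.4.** *W.h.p., the following holds for all nonnegative weights $\tilde\mu_i$ that are at least $e^{\tau s_1-1}$ for all but at most $m/20$ indices in $\mathcal I$:*
$$\sum_i\tilde\mu_i\psi(x_i^Tv)\ge cW\min(\|v\|^2,\|v\|)\qquad(v\in\mathcal C).$$

**Proof of Lemma A.4.** We use the small-ball method of Mendelson (2015), conditionally on $z$. Let $\|v\|_\Sigma=1$ and $i\in\mathcal I$. Since $z_i\ge1$, (A.1) shows that $|x_i^Tv|\ge1$ with probability at least $\bar\Phi(1)>0.15$.

Let $\chi(u)=\min\{(2|u|-1)_+,1\}$. Consider the supremum, over $v\in\mathcal C$ with $\|v\|_\Sigma=1$, of the absolute deviation of $\sum_{i\in\mathcal I}\chi(x_i^Tv)$ from its conditional mean. By symmetrization and contraction, with independent random signs $\sigma_i$, its conditional expectation is at most
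$$CE\Big(\sup_v\Big|\sum_{i\in\mathcal I}\sigma_ix_i^Tv\Big|\ \Big|\ z\Big)\le C\sqrt m\Big\{\max_i|z_i|+\sqrt{q\log p}\,(\log n)^3\Big\}.$$
Here we split $x_i$ into $z_i\gamma/\tau$ and an independent Gaussian vector. The bound is $o(m)$ by (A.2) and (A.18).

Thus, w.h.p., every $v\in\mathcal C$ has $|x_i^Tv|\ge\|v\|_\Sigma/2$ for at least $m/10$ indices in $\mathcal I$. At least $m/20$ of these have $\tilde\mu_i\ge e^{\tau s_1-1}$, and (A.19) completes the proof.

**Lemma A.5.** *W.h.p., $\hat\theta^o$ exists, $|\hat\theta_j^o|\ge|\theta_j^*|/2$ for all $j\in S$, and the fitted means $\hat\mu_i=\exp(x_i^T\hat\theta^o)$ are weights of the kind allowed in Lemma A.4. Moreover, with $r=r(\hat\theta^o)$,*
$$\|X^Tr\|_\infty\lesssim(V\log p)^{1/2}.$$

**Proof of Lemma A.5.** *Step 1: the largest means.* If $\tau\le t$, let $T=\emptyset$. Otherwise $\kappa>1$, so $\log\log p=o(\log n)$. In that case let $T=\{i:z_i>t_1\}$, where $t_1=\{2\log(n/q)\}^{1/2}=(1+o(1))t$.

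In both cases $E|T|=o(q)$, so $|T|\le q/4$ w.h.p. The mean of $\sum_{i\notin T}\mu_i$ equals $V$ in the first case. In the second, $e^{\tau z}I(z\le t_1)\le e^{tz+(\tau-t)t_1}$ bounds that mean by $Ve^{(\tau-t)(t_1-t)}$. Hence
$$\sum_{i\notin T}\mu_i\lesssim V.\tag{A.20}$$

*Step 2: consistency.* Let $A$ be $S$ or $S\cup\{q+1\}$, and let $v$ be supported on $A$. Then $v\in\mathcal C$ and
$$L(\theta^*+v)-L(\theta^*)=\zeta^TXv-\Psi(v),\qquad\Psi(v)=\sum_i\mu_i\psi(x_i^Tv).$$
On $T$, (A.2) gives $|\zeta_i|\le\mu_i/2$. By (A.19),
$$\sum_{i\in T}\zeta_ix_i^Tv\le\frac{\Psi(v)}2+2\sum_{i\in T}\frac{\zeta_i^2}{\mu_i}=\frac{\Psi(v)}2+O_p(q).$$
The remaining sum is at most $G\|v\|$, where $G=\|\sum_{i\notin T}\zeta_ix_{iA}\|$. We have $E(G^2\mid z)\le C(q+\max_iz_i^2)\sum_{i\notin T}\mu_i$, so $G^2\lesssim qV$.

By Lemma A.4, every such $v$ with $L(\theta^*+v)\ge L(\theta^*)$ satisfies
$$cW\min(\|v\|^2,\|v\|)\le\Psi(v)\le O_p(q)+2G\|v\|.$$
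Since $V\lesssim W$ and $q/V\le e^{-\Gamma/2}$, it follows that, uniformly over these $v$,
$$\|v\|^2\lesssim q/V,\qquad\Psi(v)\lesssim q.\tag{A.21}$$
So the MLE on $A$ exists w.h.p. It is unique because $X_A$ has full column rank.

For $v=\hat\theta^o-\theta^*$, at most $3m\Psi(v)/W=o_p(m)$ indices in $\mathcal I$ have $x_i^Tv<-1$. This proves the assertion about the weights. Also $e^u\le2+2\psi(u)$, so (A.20) and (A.21) give
$$\sum_{i\notin T}\hat\mu_i\lesssim V.\tag{A.22}$$

*Step 3: individual coefficients.* Decompose the error of the MLE on $A$ as in (A.1). The law of $(X_A,y)$ is unchanged when $X_A$ is multiplied on the right by a $\|\cdot\|_\Sigma$-isometry of $\mathbb R^A$ that fixes $\theta^*$. Hence, given $(b,D)$ with $D>0$, the vector $w$ is uniform on the $\|\cdot\|_\Sigma$-unit sphere of $\{w\in\mathbb R^A:\gamma^Tw=0\}$. By concentration on the sphere, $\|w\|_\infty\le C\{(\log n)/q\}^{1/2}$ w.h.p. So the error in coordinate $j$ is at most
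$$|b||\theta_j^*|/\tau+CD\{(\log n)/q\}^{1/2}.$$
For $A=S$, (A.21) and **C4** give $|\hat\theta_j^o|\ge|\theta_j^*|/2$. For $A=S\cup\{q+1\}$, the fitted coefficient $\hat h$ of $X_{q+1}$ satisfies $|\hat h|\lesssim V^{-1/2}$.

*Step 4: the residual norm.* We use this extra coefficient to bound $\|r\|$. Write $X_{q+1}=X_S\beta+\sigma g$, where $\sigma^2\in[\epsilon,1/\epsilon]$ and $g\sim N(0,I_n)$ is independent of $(X_S,y)$. Apply $X$ to a $\Sigma$-orthonormal basis of $\{w\in\mathbb R^S:\gamma^Tw=0\}$. This gives an $n\times(q-1)$ standard Gaussian matrix $Z$, independent of $(z,y,g)$.

Let $Z_T$ and $g_T$ consist of the rows indexed by $T$. With $Z_T^\dagger$ the pseudoinverse, put $f=g-ZZ_T^\dagger g_T$, and put $f=g$ if $T$ is empty. Then $f$ vanishes on $T$, and $f-g$ lies in the column space of $X_S$.

Since $|T|\le q/4$, the standard bound for Gaussian matrices shows that the smallest singular value of $Z_T$ is at least $\sqrt q/4$ w.h.p. Also $\|g_T\|\le\sqrt q$ w.h.p. Given $z$ and the rows in $T$, the other $f_i$ are then centered Gaussian with variance at most $17$. Thus $\|f\|_\infty\le C\sqrt{\log n}$ w.h.p.

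Put $h_0=\sigma|\hat h|$. By concavity and $X_S^Tr=0$, adding variable $q+1$ increases the maximized log-likelihood by at most $h_0|g^Tr|$. On the other hand, the linear predictor $X\hat\theta^o+2h_0\,\text{sign}(g^Tr)f$ belongs to the larger model. We have $2h_0\|f\|_\infty\le1$ w.h.p., and $\psi(u)\le u^2$ for $|u|\le1$. So this predictor increases the log-likelihood by at least
$$2h_0|g^Tr|-4h_0^2\sum_i\hat\mu_if_i^2.$$
Comparing the two bounds and using (A.22),
$$|g^Tr|\le4h_0\sum_{i\notin T}\hat\mu_if_i^2\lesssim V^{1/2}.$$
If $h_0=0$, the same inequality holds because the score equation gives $g^Tr=0$.

Given $(X_S,y)$, the variable $g^Tr$ is $N(0,\|r\|^2)$. Hence $\|r\|\lesssim V^{1/2}$. Likewise, each $X_j^Tr$ with $j\notin S$ is conditionally centered Gaussian with variance at most $\|r\|^2/\epsilon$. A union bound completes the proof.

**Proof of Theorem 2.** Let
$$\kappa^*=(Vq\log p)^{1/2}/n=\exp(\tau s/2-s^2/4-t^2/4).$$
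We first show that $\log(\kappa/\kappa^*)\ge\epsilon\Gamma/8$. The assumption on $\tau$ gives
$$\log\kappa\ge\max\big[0,\ t\{(1+\epsilon)\tau-t\}/2\big].$$
If $\tau>t$, then $\log\kappa^*=t(\tau-t)/2$, and the claim follows. If $\tau\le t$, then $\log\kappa^*\le t(\tau-t)/4$. The first entry of the maximum then gives $\log(\kappa/\kappa^*)\ge t(t-\tau)/4$, and the average of the two entries gives $\log(\kappa/\kappa^*)\ge\epsilon\tau t/4$. One of these is at least $\epsilon t^2/8$.

Put $\kappa_0=\max(1,\kappa^*e^{\epsilon\Gamma/8})\le\kappa$ and $\lambda_0=\tau/(\sqrt q\log n)$. Since $V/(n\kappa^*)\ge e^{\Gamma/4}$, (A.18) and Lemma A.5 show that, w.h.p.,
$$W\ge cn\kappa_0(1+\tau^2),\qquad\|X^Tr\|_\infty\le\frac{n\kappa_0\lambda_0}{(\log n)^3},\qquad\min_{j\in S}|\hat\theta_j^o|\ge\frac{\epsilon\lambda_0\log n}2.\tag{A.23}$$

We first prove the conclusion for the criterion $Q_0$ with parameters $(\kappa_0,\lambda_0)$. Suppose that $Q_0(\theta)\ge Q_0(\hat\theta^o)$, and put $v=\theta-\hat\theta^o$. Then
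$$L(\theta)-L(\hat\theta^o)=r^TXv-\hat\Psi(v),\qquad\hat\Psi(v)=\sum_i\hat\mu_i\psi(x_i^Tv).$$
We compare the penalties coordinate by coordinate, as in Kwon and Kim (2012). For $j\in S$, the difference $J_{\lambda_0}(|\hat\theta_j^o|)-J_{\lambda_0}(|\theta_j|)$ is at most $(a+1)\lambda_0^2/2$. It vanishes unless $|v_j|\ge\epsilon\lambda_0(\log n)/4$, so it is at most $2v_j^2/\log n$. For $j\notin S$, the cases $|v_j|\le\lambda_0$ and $|v_j|>\lambda_0$ both give
$$\frac{\lambda_0|v_j|}{\log n}-J_{\lambda_0}(|v_j|)\le\frac{2v_j^2-\lambda_0|v_j|}{\log n}.$$
Using $X_S^Tr=0$ and (A.23), we obtain
$$0\le\hat\Psi(v)\le\frac{n\kappa_0}{\log n}\big(2\|v\|^2-\lambda_0\|v_{S^c}\|_1\big).\tag{A.24}$$

Next we show that $v\in\mathcal C$. If $\|v\|\le\tau$, then (A.24) gives $\|v_{S^c}\|_1\le2\sqrt q(\log n)\|v\|$, which suffices. Suppose that $\|v\|>\tau$. By (A.19),
$$\sup L-L(\hat\theta^o)\le\sup L-L(\theta^*)\le\sum_i\zeta_i^2/\mu_i=O_p(n).$$
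Since $J_{\lambda_0}(x)\ge\lambda_0^2\min(x/\lambda_0,1)$, it follows that, w.h.p. and uniformly over the $\theta$ under consideration,
$$\sum_j\min(|\theta_j|/\lambda_0,1)\le Cq+O_p(\lambda_0^{-2})\le q(\log n)^3.$$
Separate the coordinates in $S\cup\{j:|\theta_j|>\lambda_0\}$ from the others. This gives
$$\|v\|_1\le\{2q(\log n)^3\}^{1/2}\|v\|+\sqrt q\,\tau(\log n)^2,$$
so again $v\in\mathcal C$.

Lemmas A.4 and A.5 and (A.23) now yield
$$\hat\Psi(v)\ge cn\kappa_0(1+\tau^2)\min(\|v\|^2,\|v\|).\tag{A.25}$$
If $0<\|v\|\le1$, this contradicts (A.24). If $\|v\|>1$, we drop the penalty at $\theta$ and use (A.23) to get
$$\hat\Psi(v)\le\|X^Tr\|_\infty\|v\|_1+Cn\kappa_0q\lambda_0^2\le n\kappa_0\Big\{\frac{\tau\|v\|}{\log n}+\frac{C\tau^2}{(\log n)^2}\Big\},$$
which also contradicts (A.25). Hence $v=0$, and $\hat\theta^o$ is the unique global maximizer of $Q_0$. When $\kappa=1$, we have $\kappa_0=1$, and we are done.

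For general $\kappa$, take $\lambda=\lambda_0(\kappa_0/\kappa)^{1/2}\le\lambda_0$. The SCAD penalty satisfies $J_\lambda(x)=\lambda^2J_1(x/\lambda)$. Hence $\kappa J_\lambda(x)\ge\kappa_0J_{\lambda_0}(x)$, with equality when $x=0$ or $x\ge a\lambda_0$. So $Q\le Q_0$ everywhere, and $Q(\hat\theta^o)=Q_0(\hat\theta^o)$. This completes the proof.

## References

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* **132**, 579-612.

Breheny, P. and Huang, J. (2011). Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. *Ann. Appl. Statist.* **5**, 232-253.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* **24**, 2613-2626.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

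Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Inform. Theory* **57**, 5467-5484.

Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.* **32**, 928-961.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* **64**, 85-96.

Gomtsyan, M., Lévy-Leduc, C., Ouadah, S. and Sansonnet, L. (2023). Sign-consistent estimation in a sparse Poisson model. arXiv:2303.14020.

Jia, J., Rohe, K. and Yu, B. (2013). The Lasso under Poisson-like heteroscedasticity. *Statist. Sinica* **23**, 99-118.

Jia, J., Xie, F. and Xu, L. (2019). Sparse Poisson regression with penalized weighted score function. *Electron. J. Statist.* **13**, 2898-2920.

Kim, Y., Choi, H. and Oh, H. (2008). Smoothly clipped absolute deviation on high dimensions. *J. Amer. Statist. Assoc.* **103**, 1665-1673.

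Kim, Y. and Kwon, S. (2012). Global optimality of nonconvex penalized estimators. *Biometrika* **99**, 315-325.

Kwon, S. and Kim, Y. (2012). Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions. *Statist. Sinica* **22**, 629-653.

Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **16**, 559-616.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* **45**, 2455-2482.

Mendelson, S. (2015). Learning without concentration. *J. ACM* **62**, Article 21.

Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* **200**, 125-135.

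Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* **45**, 2133-2150.

Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267-288.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**, 2183-2202.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894-942.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27**, 576-593.
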